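# Curvature without Lipschitz Bounds: Uniformly Convex-Bounded Games in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Curved losses make online convex optimization easier when their gradients are bounded. We ask what curvature is worth when only their values are bounded. For strongly convex losses on the unit ball of a Hilbert space of any dimension, we show that the minimax regret is $\Theta(T^{1/3})$ once the bound on the values exceeds an explicit threshold. For $q$-uniformly convex losses in a Banach space, we find the optimal rate in terms of $q$, the martingale cotype of the space and the smoothness of its norm. The rate is not an isomorphic invariant: an arbitrarily small change to the norm of $\ell_2$ raises $T^{1/3}$ to $\sqrt T$, and every exponent in between occurs for some equivalent norm. We obtain the exact order in every $L_p$ space with $1<p<\infty$. Finally, our strategy closes the gap left open by Sridharan and Tewari for uniformly convex Lipschitz losses.

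## 1 Introduction

In online convex optimization, a player repeatedly chooses a point of a convex set and an adversary answers with a convex loss. After $T$ rounds, the player is compared with the best fixed point. Curvature of the losses helps the player a great deal. Against Lipschitz losses on a Euclidean ball, the optimal regret falls from $\Theta(\sqrt T)$ to $\Theta(\log T)$ when the losses are strongly convex [3, 4].

Sridharan and Tewari [1, 2] studied this game on the unit ball of a Banach space $\mathfrak B$ and varied it in two directions. They strengthened convexity to $q$-uniform convexity, keeping the Lipschitz condition. Separately, they weakened the Lipschitz condition to a bound on the values, keeping plain convexity. We ask what happens when both changes are made. *How much does curvature help against losses that are bounded but arbitrarily steep?*

Existing methods do not settle this even for strongly convex losses on an interval. Staying at distance $\delta$ from the boundary makes the losses $O(1/\delta)$-Lipschitz, which leads to regret $\tilde O(T^{2/3})$. A barrier regularizer gives $\tilde O(\sqrt T)$ without using curvature. We show that the answer is $\Theta(T^{1/3})$, on the interval and on every Hilbert ball.

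In a Banach space, the answer involves a parameter that has no effect on the rates of the Lipschitz games, namely the *smoothness* of the player's ball. Suppose that $\mathfrak B$ has martingale cotype $s$ and that its norm is $r$-smooth, where $1\le r\le 2\le s\le q$. We give a strategy with regret $O(T^{1-1/\kappa})$, where $\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}$ and
$$\kappa_1=2-\frac1q,\qquad \kappa_2=s-\frac sq,\qquad \kappa_3=1+\frac sr-\frac sq. \tag{1}$$
For every triple $(q,r,s)$, there is such a space in which this rate is optimal up to a constant factor. The three terms correspond to three adversaries. The first uses rare steep losses that push the player away from the boundary. The second uses Lipschitz losses. The third uses steep losses that act sideways near a sharp tip of the ball.

Such tips can be created by arbitrarily small perturbations of the norm. On $\ell_2$, a perturbation of this kind makes bounded strongly convex losses as hard as linear ones. In $L_p$, on the other hand, we show that the third term can always be dropped.

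The same strategy resolves the open problem stated after Theorem 11 of [1]. For $q$-uniformly convex Lipschitz losses, that theorem places the regret exponent between $1-1/\kappa_2$ and $\min\{\frac{q-2}{q-1},1-\frac1s\}$, where $s$ is the best martingale cotype. The gap is also present in [5, Section 7.4.2]. We prove that the lower bound is the truth.

For $s=2$, the rate given by $\kappa_2$ is familiar from stochastic optimization [7, 8]. In Hilbert space it also follows, up to logarithms, from second-order regret bounds of the kind used by Tsuchiya and Ito [9] for curved domains. Other work on non-Lipschitz losses imposes a growth condition on the gradients [10, 11], whereas we bound only the values. Our strategy is an instance of proximal Follow-the-Regularized-Leader [12]. We borrow the shrinking of the domain from [1, 13] and, in one theorem, barrier regularization from [14]. The main new ingredient is a convex penalty that turns curvature of the losses into curvature in the distance to the boundary, in any norm.

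Section 2 fixes notation. Section 3 states the general results and proves the lower bounds. Section 4 gives the player's strategy. Section 5 treats Lipschitz losses, and Section 6 treats Hilbert, Lebesgue and finite-dimensional spaces. Section 7 lists what remains open. Three supporting lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Regret and Minimax Value

Let $\mathfrak B\ne\{0\}$ be a real Banach space with closed unit ball $\mathcal W$. In round $t$, the player picks $w_t\in\mathcal W$ as a function of $\ell_1,\dots,\ell_{t-1}$. The adversary then picks $\ell_t$ from a nonempty class $\mathcal F$.

**Definition 1.** *The minimax value of the game is*
$$V_T(\mathcal F)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T\in\mathcal F}\Big(\sum_{t=1}^T\ell_t(w_t)-\inf_{u\in\mathcal W}\sum_{t=1}^T\ell_t(u)\Big).$$

For $2\le q<\infty$, a function $\ell$ on a convex set is *$q$-uniformly convex* if
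$$\ell(\theta v+(1-\theta)w)\le\theta\ell(v)+(1-\theta)\ell(w)-\frac{\theta(1-\theta)}q\|v-w\|^q$$
for all $v,w$ in its domain and all $\theta\in[0,1]$. Strong convexity is the case $q=2$. We study the classes
$$\begin{aligned}
\mathrm{bdd}_{q,M}&=\{\ell:\mathcal W\to[0,M]\ :\ \ell\text{ is continuous and $q$-uniformly convex}\},\\
\mathrm{cvx}_{q,L}&=\{\ell:\mathcal W\to\mathbb R\ :\ \ell\text{ is $L$-Lipschitz and $q$-uniformly convex}\}.
\end{aligned}$$
When we renorm $\mathfrak B$, both $\mathcal W$ and these classes refer to the new norm. The letters $c,C$ denote positive constants that do not depend on $T$.

### 2.2 M-cotype, Smoothness and Divergences

We use martingale cotype (M-cotype) through Pisier's renorming theorem [15], in the following form [16].

**Theorem (Pisier).** *A Banach space has M-cotype $s\in[2,\infty)$ if and only if it carries a continuous $s$-uniformly convex function $\Psi_s$ with $0\le\Psi_s(x)\le K_s\|x\|^s$ for some constant $K_s$.*

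Such a space is reflexive and has M-cotype $q$ for every $q\ge s$. We write $s^\star$ for the infimum of its M-cotypes. Once $q$ is fixed, we put $M_0=2^qK_q$.

A norm is *$r$-smooth*, for $1\le r\le2$, if there is a constant $S$ such that
$$\|x+h\|+\|x-h\|\le2+S\|h\|^r\qquad\text{whenever }\|x\|=1 .$$
Every norm is 1-smooth, and the property weakens as $r$ decreases. An equivalent condition is that $\|x+h\|^r+\|x-h\|^r\le2\|x\|^r+C\|h\|^r$ for all $x,h$. For $1<p<\infty$, the space $L_p$ has M-cotype $\max\{p,2\}$ and its norm is $\min\{p,2\}$-smooth [17].

The space $\mathfrak B$ *contains $\ell_s^n$ uniformly* if all the spaces $\ell_s^n$ embed in it with bounded distortion. By the Maurey–Pisier theorem [18], this holds in every infinite-dimensional space when $s$ is the infimum of its Rademacher cotypes. That infimum equals $s^\star$ in super-reflexive Banach lattices [19].

Let $\mathcal R_T=\sup\mathbb E\|\sum_{t\le T}\zeta_tf_t\|$. Here the $\zeta_t$ are independent uniform signs, and the supremum is over functionals $f_t$ of norm at most one that depend on $\zeta_1,\dots,\zeta_{t-1}$. This quantity is within a factor two of the value of the linear game [20], and by [2, 6],
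$$\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=1-\frac1{s^\star}. \tag{2}$$
The report [1] describes the linear game by Rademacher type. We use the corrected martingale formulation of [2]. If $\mathfrak B$ contains $\ell_s^n$ uniformly, then extending the coordinate functionals of a copy of $\ell_s^T$ shows that $\mathcal R_T\ge cT^{1-1/s}$.

For a convex function $f$, define $\Delta_f(y,x)=f(y)-f(x)-f'(x;y-x)$, where $f'$ is the one-sided directional derivative. This divergence is nonnegative, is additive in $f$, and vanishes for affine $f$. If $k$ is convex, and $\psi$ is convex, nondecreasing and differentiable at $k(x)$, then
$$\Delta_{\psi\circ k}(y,x)=\Delta_\psi(k(y),k(x))+\psi'(k(x))\,\Delta_k(y,x). \tag{3}$$

For each $x$, fix a functional $J_x$ of norm one with $\langle J_x,x\rangle=\|x\|$. Put
$$\delta(x)=1-\|x\|,\qquad E(y,x)=\|y\|-\langle J_x,y\rangle .$$
Then $0\le E(y,x)\le2\|y-x\|$. Where the norm is differentiable, $E=\Delta_{\|\cdot\|}$. If the norm is $r$-smooth and $\|x\|\ge1/2$, then
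$$E(x+h,x)\le E(x+h,x)+E(x-h,x)\le2S\|h\|^r. \tag{4}$$

## 3 Uniformly Convex-Bounded Games

The following upper bound is proved in Section 4.

**Theorem 2.** *Let $1\le r\le2\le s\le q<\infty$. If $\mathfrak B$ has M-cotype $s$ and its norm is $r$-smooth, then*
$$V_T(\mathrm{bdd}_{q,M})\le C\,T^{1-1/\kappa},\qquad\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}.$$
*The constant $C$ depends only on $q,r,s,M,K_s$ and $S$.*

No choice of equivalent norm removes the first two terms.

**Theorem 3.** *If $\mathfrak B$ has M-cotype $q$ and $M>M_0$, then*
$$V_T(\mathrm{bdd}_{q,M})\ge c\max\Big\{T^{1-1/\kappa_1},\ T(\mathcal R_T/T)^{q/(q-1)}\Big\}.$$
*The second bound also holds for $\mathrm{cvx}_{q,L}$ when $L>M_0$. It is at least $cT^{1-1/\kappa_2}$ if $\mathfrak B$ contains $\ell_s^n$ uniformly.*

The third term is attained by a suitable norm.

**Theorem 4.** *Let $1\le r<2\le s\le q<\infty$. Suppose that $\mathfrak B$ has M-cotype $q$, has an $r$-smooth norm and contains $\ell_s^n$ uniformly. Then there is an equivalent $r$-smooth norm for which*
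$$V_T(\mathrm{bdd}_{q,M})\ge c\,T^{1-1/\kappa_3}$$
*for all large $M$ and $T$. When $r=1$, the new norm can be taken arbitrarily close to the original one.*

Together, these theorems identify all the rates that renorming can produce in spaces such as $\ell_2$ and $L_s$.

**Corollary 5.** *Suppose that $\mathfrak B$ has M-cotype $s\le q$, has a 2-smooth norm and contains $\ell_s^n$ uniformly. Put $\kappa_-=\max\{\kappa_1,\kappa_2\}$ and $\kappa_+=1+s-s/q$. For every equivalent norm and all large $M$,*
$$c\,T^{1-1/\kappa_-}\le V_T(\mathrm{bdd}_{q,M})\le C\,T^{1-1/\kappa_+}.$$
*For each $\kappa\in[\kappa_-,\kappa_+]$, some equivalent norm has value $\Theta(T^{1-1/\kappa})$ for all large $M$.*

*Proof.* The inequalities are Theorem 3 and the case $r=1$ of Theorem 2. At $r=2$ we have $\kappa_3\le\kappa_2$, so the original norm attains $\kappa_-$. Every other $\kappa$ in the interval equals $\kappa_3$ for some $r\in[1,2)$. Theorems 2 and 4 then match. ∎

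The new lower bounds all come from one adversary. It needs a small cube inside a thin cap of the ball, whose coordinate functions stay bounded on that cap.

**Lemma 6.** *Let $\mathfrak B$ have M-cotype $q$, and let $M>M_0$, $C_0\ge1$ and $0<\delta\le1$. Suppose that continuous affine functions $D,z_1,\dots,z_n$ and points $v,u_\theta\in\mathcal W$, for $\theta\in\{\pm1\}^n$, satisfy the following.*

1. *On $\mathcal W$, we have $0\le D\le2$ and $|z_i|\le C_0(1+D/\delta)$.*
2. *We have $D(v)\le\delta$, $D(u_\theta)\le\delta$, $z_i(v)=0$ and $z_i(u_\theta)=\theta_i$.*
3. *We have $n\le\delta T$ and $T\|u_\theta-v\|^q\le C_0\sqrt{n\delta T}$.*

*Then $V_T(\mathrm{bdd}_{q,M})\ge c\sqrt{n\delta T}$, where $c$ depends only on $q,K_q,M$ and $C_0$.*

*Proof.* In each round, independently draw a Bernoulli variable $\xi_t$ of mean $\delta$, a uniform sign $\zeta_t$ and a uniform index $i_t\le n$. Define the convex function
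$$m_t(w)=C_0D(w)+\xi_t\Big(1+C_0+\zeta_tz_{i_t}(w)-\frac{C_0D(w)}\delta\Big)_+ .$$
By condition 1, $0\le m_t\le4C_0+1$ on $\mathcal W$. With $\beta=(M-M_0)/(4C_0+1)$, the loss $\ell_t(w)=\Psi_q(w-v)+\beta m_t(w)$ therefore lies in $\mathrm{bdd}_{q,M}$.

Replacing the positive part by its argument gives $\mathbb E\,m_t(w)\ge\delta(1+C_0)$ for every fixed $w$. So the expected total loss of any player is at least $\beta\delta(1+C_0)T$.

Let $Z_i=\sum_{t:\,i_t=i}\xi_t\zeta_t$ and $\theta_i=-\operatorname{sign}Z_i$, with ties broken by fair coins. For $\alpha\in(0,1]$, take the comparator $u=v+\alpha(u_\theta-v)$. By condition 2, the argument of the positive part is nonnegative at $u$. Hence
$$\sum_tm_t(u)=(1+C_0)\sum_t\xi_t+C_0D(u)\Big(T-\frac1\delta\sum_t\xi_t\Big)-\alpha\sum_i|Z_i| .$$
Given all the $\xi_t$ and $i_t$, the vector $\theta$ is uniform. Thus $D(u)$ is independent of $\sum_t\xi_t$, and the middle term has mean zero.

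Each $Z_i$ has variance $\mu=\delta T/n\ge1$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|Z_i|\ge\sqrt\mu/2$. By condition 3, the expected regret is therefore at least
$$\big(\alpha\beta/2-\alpha^qK_qC_0\big)\sqrt{n\delta T}.$$
A small enough $\alpha$ makes the coefficient positive. ∎

*Proof of Theorem 3.* Take a unit vector $v_0$. Apply Lemma 6 with $n=1$, $C_0=2$, $\delta=T^{-1/(2q-1)}$ and
$$D=1-J_{v_0},\quad z_1=1-2D/\delta,\quad v=(1-\delta/2)v_0,\quad u_\theta=v+\theta\delta v_0/2 .$$
Conditions 1 and 2 are immediate. Condition 3 holds because $T\delta^q=\sqrt{\delta T}=T^{1-1/\kappa_1}\ge1$. This proves the first bound.

The second bound is the argument of [1, Theorem 11]. The adversary plays $\Psi_q(w)+\beta(1+\zeta_t\langle f_t,w\rangle)$, with $f_t$ as in the definition of $\mathcal R_T$. Since $0\le\Psi_q\le M_0$ on $2\mathcal W$, the function $\Psi_q$ is $M_0$-Lipschitz on $\mathcal W$. For small $\beta$, these losses therefore belong to the class in question.

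The player's expected loss is at least $\beta T$. Comparing with the best point of norm at most $\alpha$ shows that the value is at least $\alpha\beta\mathcal R_T-K_q\alpha^qT$. Take $\alpha$ to be a small multiple of $(\mathcal R_T/T)^{1/(q-1)}$. ∎

*Proof of Theorem 4.* Fix a unit vector $v_0$ and let $Y=\ker J_{v_0}$. Lemma 13 provides unit vectors $e_i\in Y$, for $i\ge2$, and uniformly bounded biorthogonal functionals $f_i$ that vanish at $v_0$. For every power of two $n$, they satisfy
$$\Big\|\sum_{n<i\le2n}a_ie_i\Big\|\le Cn^{1/s}\max_i|a_i| . \tag{5}$$

We first make a ball $\mathcal W_0$ with a tip at a point $v$. Fix $\eta>0$.

- If $r=1$, let $v=(1+\eta)v_0$, $\mathcal W_0=\operatorname{conv}(\mathcal W\cup\{\pm v\})$ and $D=1-J_{v_0}/(1+\eta)$.
- If $r>1$, let $v=v_0$, $\mathcal W_0=\{av_0+y:\ y\in Y,\ |a|^r+\|y\|^r\le1\}$ and $D=1-J_{v_0}$. The corresponding norm is an $\ell_r$-sum of $r$-smooth norms, so it is $r$-smooth.

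In both cases $0\le D\le2$ and $|f_i|\le CD^{1/r}$ on $\mathcal W_0$. For $r=1$, it suffices to check this at $\pm v$ and on $\mathcal W$, where $D\ge\eta/(1+\eta)$. For $r>1$, it follows from $\|y\|^r\le1-|a|^r\le rD$.

We now add a cube. Put $\gamma=q/(s(q-r))$ and
$$\Pi=\Big\{\sum_{i\ge2}a_ie_i:\ |a_i|\le i^{-\gamma}\Big\}.$$
Since $\gamma>1/s$, summing (5) over dyadic blocks shows that $\Pi$ is compact. Choose $\eta'>0$ with $\eta'\Pi\subset\eta\mathcal W$, and let $\mathcal W'=\mathcal W_0+\eta'\Pi$. By Lemma 14, $\mathcal W'$ is the unit ball of an equivalent $r$-smooth norm. When $r=1$, we also have $\mathcal W\subset\mathcal W'\subset(1+2\eta)\mathcal W$.

For a power of two $n$, set
$$a=(2n)^{-\gamma},\quad\delta=a^r,\quad z_i=\frac{f_{n+i}}{\eta'a},\quad u_\theta=v+\eta'a\sum_{i\le n}\theta_ie_{n+i}.$$
Translation by an element of $\Pi$ does not change $D$. Hence $|z_i|\le C(D/\delta)^{1/r}+2^\gamma$ on $\mathcal W'$, which gives condition 1 of Lemma 6. Condition 2 holds by construction. By (5) and the choice of $\gamma$,
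$$\|u_\theta-v\|^q\le Ca^qn^{q/s}\le C\delta .$$

For large $T$, let $n$ be the largest power of two with $n\le(2n)^{-\gamma r}T$. Then $n\le\delta T\le Cn$, so condition 3 holds. The lemma gives $V_T\ge cn\ge cT^{1/(1+\gamma r)}$. Since $\gamma r=1/(\kappa_3-1)$, this exponent is $1-1/\kappa_3$. ∎

## 4 Strategy for the Player

Assume that $\mathfrak B$ has M-cotype $s\le q$. Divide the losses by $M$, so that they take values in $[0,1]$, and put $\sigma=1/(2^qqM)$. Uniform convexity along a diameter of $\mathcal W$ forces $qM\ge1$, so $2^q\sigma\le1$.

Given $\varepsilon\in(0,1]$, define $\tilde\ell(x)=\ell(x/(1+\varepsilon))$ on $(1+\varepsilon)\mathcal W$. This function has a subgradient $g$ at each $x\in\mathcal W$. For $u\in\mathcal W$, convexity gives $\tilde\ell(u)\le\ell(u)+\varepsilon$. Uniform convexity then yields
$$\tilde\ell(x)-\ell(u)\le\langle g,x-u\rangle-\sigma\|x-u\|^q+\varepsilon. \tag{6}$$
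Boundedness gives $\langle g,z-x\rangle\le1$ for all $z\in(1+\varepsilon)\mathcal W$, that is,
$$(1+\varepsilon)\|g\|\le1+\langle g,x\rangle . \tag{7}$$
With $G=\max\{\|g\|,1/2\}$, it follows that
$$G\,(\varepsilon+\delta(x))\le1. \tag{8}$$
By (7), a large gradient always pushes the player toward the origin. We will deduce that the gradients are bounded on average, although a single one may have norm $1/\varepsilon$.

Let $\varphi(a)=a\log a-a+1$ on $[0,1]$ and $\varphi(a)=0$ for $a\ge1$. Put $\lambda=\sigma/(K_s+5)$. Given an accuracy $\varepsilon_t$, the radius $\rho_t=\varepsilon_t^{1/q}$ and an iterate $x_t$, define
$$P_t(u)=\lambda\varepsilon_t\left[\frac{\Psi_s(u-x_t)}{\rho_t^s}+\frac{E(u,x_t)^2+\langle J_{x_t},u-x_t\rangle^2}{\rho_t^2}\right],\qquad Q_t(u)=\lambda\varepsilon_t\,\varphi\!\left(\frac{\delta(u)}{\rho_t}\right).$$
Both functions are convex and nonnegative on $\mathcal W$, and $P_t(x_t)=0$. The second term of $P_t$ is a convex substitute for the nonconvex function $(\|u\|-\|x_t\|)^2$. The function $Q_t$ adds radial curvature in a thin shell at the boundary.

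The bracket is at most $K_sa^s+5a^2\le(K_s+5)(1+a^q)$, where $a=\|u-x_t\|/\rho_t$. Therefore
$$P_t(u)+Q_t(u)\le\sigma\|u-x_t\|^q+\varepsilon_t\le2\qquad(u\in\mathcal W). \tag{9}$$
So the curvature in (6) pays for both penalties, up to $\varepsilon_t$ per round.

The algorithm also accepts a lower semicontinuous convex function $\Phi:\mathcal W\to[0,\infty]$ that is finite on the interior and vanishes at $0$. We take $\Phi=0$ except in Theorem 11.

**Algorithm 1** Proximal Leader with Radial Penalties (Parameters: $\kappa>1$, $A>0$, $C_1\ge1$, $\Phi$)

> $H_0\leftarrow\Phi$
>
> **for** $t=1$ to $T$ **do**
>
> 1. Set $\varepsilon_t=\min\{1,(A/t)^{1/\kappa}\}$. Call the round *active* if $\varepsilon_t\le1/(2C_1)$.
> 2. Let $x_t$ minimize $H_{t-1}+Q_t$ over $\mathcal W$.
> 3. Play $w_t=x_t/(1+\varepsilon_t)$ and observe $\ell_t$.
> 4. If the round is active, take $g_t\in\partial\tilde\ell_t(x_t)$, with $\varepsilon=\varepsilon_t$. Otherwise take $g_t=0$.
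> 5. Set $H_t=H_{t-1}+\langle g_t,\cdot-x_t\rangle+P_t+Q_t$.
>
> **end for**

The minimizer exists because $\mathcal W$ is weakly compact. It satisfies $\delta(x_t)>0$, because $Q_t$ has inward derivative $-\infty$ on the unit sphere.

The following quantity measures the curvature that the algorithm accumulates. For $x,y\in\mathcal W$ with $\delta(x)>0$, and with $\rho=\varepsilon^{1/q}$, let
$$\Gamma_\varepsilon(y,x)=\varepsilon^{1-\kappa}\left[\frac{\|x-y\|^s}{\rho^s}+\frac{(\delta(y)-\delta(x))^2}{\rho\max\{\delta(x),\delta(y)\}}+\mathbf 1_{\{\delta(x)\le\rho/3\}}\frac{\Delta_{\|\cdot\|}(y,x)}\rho\right].$$

**Proposition 7.** *Suppose that in every active round, with $G_t=\max\{\|g_t\|,1/2\}$, all $y\in\mathcal W$ satisfy*
$$\langle g_t,x_t-y\rangle\le C_1\varepsilon_tG_t+\frac{\lambda A}s\,\Gamma_{\varepsilon_t}(y,x_t)+\Delta_\Phi(y,x_t). \tag{10}$$
*Then for every $u\in\mathcal W$,*
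$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\Phi(u)+13\,C_1\sum_{t=1}^T\varepsilon_t .$$

*Proof.* Set $G_t=0$ in inactive rounds. Since $P_t\ge0=P_t(x_t)$, the point $x_t$ also minimizes $F_t=H_{t-1}+P_t+Q_t$. Hence $F_t(y)-F_t(x_t)\ge\Delta_{F_t}(y,x_t)$.

In an active round, Lemma 12 shows that $\Delta_{F_t}(y,x_t)$ is at least the sum of the last two terms of (10). Thus
$$H_t(y)=F_t(y)-\langle g_t,x_t-y\rangle\ge F_t(x_t)-C_1\varepsilon_tG_t\ge\min H_{t-1}-C_1\varepsilon_tG_t .$$
The same conclusion is trivial in an inactive round. As $\min H_0=0$, we obtain
$$\min H_t\ge-C_1\sum_{j\le t}\varepsilon_jG_j\ge-\frac12\sum_{j\le t}G_j. \tag{11}$$

Next we bound the gradients on average. By (9), $H_t(0)\le2t-\sum_{j\le t}\langle g_j,x_j\rangle$. By (7), $G_j\le\frac32+\langle g_j,x_j\rangle$. Together with (11), these give
$$\sum_{j\le t}G_j\le\frac72t+\frac12\sum_{j\le t}G_j .$$
So $\sum_{j\le t}G_j\le7t$ for every $t$. Because $\varepsilon_t$ is nonincreasing, summation by parts gives $\sum_t\varepsilon_tG_t\le7\sum_t\varepsilon_t$.

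Finally, in every round,
$$\ell_t(w_t)-\ell_t(u)\le\langle g_t,x_t-u\rangle-P_t(u)-Q_t(u)+6C_1\varepsilon_t .$$
In active rounds this follows from (6) and (9). In inactive rounds it follows from (9) and $6C_1\varepsilon_t>3$. Summing over $t$ bounds the regret against $u$ by $\Phi(u)-H_T(u)+6C_1\sum_t\varepsilon_t$ whenever $\Phi(u)<\infty$. The first inequality of (11) completes the proof. ∎

In particular, fix $\kappa>1$ and suppose that, for some constant $C_1\ge1$,
$$\langle g,x-y\rangle\le C_1\big(\varepsilon G+\Gamma_\varepsilon(y,x)\big) \tag{12}$$
for all $\varepsilon,x,y$ and all gradients $g$ that can occur. Then the choices $\Phi=0$ and $A=sC_1/\lambda$ give regret $O(T^{1-1/\kappa})$. It remains to prove the geometric inequality (12).

*Proof of Theorem 2.* Write $h=x-y$, $b=\delta(y)-\delta(x)$ and $\Gamma=\Gamma_\varepsilon(y,x)$. Let $\tau=1/(\varepsilon G)$, which is at least $1$ by (8).

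By (7), $\langle g,x\rangle\ge\|g\|\|x\|-1$. Therefore
$$\tau\langle g,h\rangle\le\|g\|\big(\|x+\tau h\|-\|x\|\big)+1=\|g\|\big(\tau\langle J_x,h\rangle+E(x+\tau h,x)\big)+1 .$$
Also $\langle J_x,h\rangle=b+E(y,x)$. Dividing by $\tau$ gives
$$\langle g,h\rangle\le\varepsilon G+Gb_++G\,E(y,x)+\frac G\tau E(x+\tau h,x).$$

Consider the radial term $Gb_+$. If $b\le\varepsilon$, it is at most $\varepsilon G$. If $b>\varepsilon$, then (8) gives
$$\delta(y)=\delta(x)+b\le(\delta(x)+\varepsilon)\frac b\varepsilon\le\frac b{\varepsilon G},$$
so that $Gb\le b^2/(\varepsilon\delta(y))$. Since $\kappa\ge\kappa_1$, we have $\varepsilon^{1-\kappa}/\rho\ge1/\varepsilon$, and hence $Gb\le\Gamma$. We have shown, for any norm and any $\kappa\ge\kappa_1$, that
$$\langle g,h\rangle\le2\varepsilon G+\Gamma+G\,E(y,x)+\frac G\tau E(x+\tau h,x). \tag{13}$$

The conditions $\kappa\ge\kappa_2$ and $\kappa\ge\kappa_3$ give
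$$\Gamma\ge\max\{\varepsilon^{1-s},\varepsilon^{-s/r}\}\,\|h\|^s. \tag{14}$$
If $\|x\|<1/2$, then $G\le2$ by (8). In this case $\langle g,h\rangle\le G(\varepsilon+\varepsilon^{1-s}\|h\|^s)\le\varepsilon G+2\Gamma$.

If $\|x\|\ge1/2$, put $Z=G^{1/r-1}\|h\|/\varepsilon$. By (4), the last two terms of (13) sum to at most
$$4SG\tau^{r-1}\|h\|^r=4S\varepsilon GZ^r\le4S\varepsilon G(1+Z^s).$$
Since $1/2\le G\le1/\varepsilon$, inequality (14) yields
$$\varepsilon GZ^s=G^{1+s/r-s}\,\varepsilon^{1-s}\|h\|^s\le2^s\,\Gamma .$$
This proves (12) in both cases. ∎

## 5 Uniformly Convex-Lipschitz Games

When the losses are Lipschitz, only $\kappa_2$ remains.

**Theorem 8.** *If $\mathfrak B$ has M-cotype $s\le q$ and $q>2$, then $V_T(\mathrm{cvx}_{q,L})\le C\,T^{1-1/\kappa_2}$. Consequently, for every $q>s^\star$ and $L>M_0$,*
$$\limsup_{T\to\infty}\frac{\log V_T(\mathrm{cvx}_{q,L})}{\log T}=1-\frac q{s^\star(q-1)}.$$

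*Proof.* After subtracting constants, the losses take values in $[0,2L]$. The normalized gradients have norm at most $1/2$, so $G=1/2$. With $\kappa=\kappa_2$,
$$\langle g,x-y\rangle\le G\big(\varepsilon+\varepsilon^{1-s}\|x-y\|^s\big)\le\varepsilon G+\Gamma_\varepsilon(y,x).$$
This is (12). For the second statement, let $s$ decrease to $s^\star$, and use Theorem 3 and (2) for the reverse inequality. ∎

In the notation of [1], where $p$ and $p^\star$ are dual to $q$ and $s^\star$, this exponent is $1-p+p/p^\star$. It is the lower bound of their Theorem 11. For example, in Hilbert space with $q=3$ the value is $\Theta(T^{1/4})$, while the upper bound of [1] is $O(\sqrt T)$.

## 6 Hilbert, Lebesgue and Finite-Dimensional Spaces

In Hilbert space, the threshold $M_0$ in our lower bound marks an actual change of behavior.

**Corollary 9.** *Let $\mathfrak B$ be a Hilbert space of any positive dimension. If $M>2$, then $V_T(\mathrm{bdd}_{2,M})=\Theta(T^{1/3})$. If $1/2\le M<2$, then $V_T(\mathrm{bdd}_{2,M})=O(\log T)$. The constants depend only on $M$.*

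*Proof.* Take $\Psi_2=\|\cdot\|^2/2$, so that $M_0=2$. With $q=r=s=2$ we have $\kappa=\kappa_1=3/2$. The first claim follows from Theorems 2 and 3.

Now let $M<2$, and let $u$ minimize the average loss. Strong convexity gives $\|u-v\|^2/2\le M$ for all $v\in\mathcal W$, so $\|u\|\le\sqrt{2M}-1<1$. On the ball of this radius, subgradients have norm at most $M/(2-\sqrt{2M})$. Online gradient descent on that ball has regret $O(\log T)$ [3]. ∎

The norm of $L_p$ is only $p$-smooth when $p<2$. Nevertheless, the term $\kappa_3$ never affects its rate.

**Theorem 10.** *Let $\mathfrak B$ be an infinite-dimensional $L_p$ space with $1<p<\infty$. Let $s=\max\{p,2\}\le q$ and $M>M_0$. Then*
$$V_T(\mathrm{bdd}_{q,M})=\Theta\big(T^{1-1/\kappa}\big),\qquad\kappa=\max\{\kappa_1,\kappa_2\}.$$

*Proof.* The lower bound is Theorem 3. For $p\ge2$, the upper bound is Theorem 2 with $r=2$. So let $p<2$, in which case $s=2$ and $\kappa=\kappa_1$. We verify (12), keeping the notation of the proof of Theorem 2.

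If $\delta(x)>\rho/3$, then $G\le3/\rho$ by (8). Since $\Gamma\ge\|h\|^2/(\varepsilon\rho)$, we get
$$\langle g,h\rangle\le\varepsilon G+G\|h\|^2/\varepsilon\le\varepsilon G+3\Gamma .$$

Otherwise $\|x\|\ge2/3$ and $\Gamma\ge(b^2+E(y,x))/\varepsilon$. For real $a$ and $z$, the divergence $\Delta_{|\cdot|^p}(a+z,a)$ is comparable to $z^2(|a|+|z|)^{p-2}$, with constants depending only on $p$. This expression is even in $z$, and it grows by a factor of at most $\tau^2$ when $z$ is replaced by $\tau z$. Integrating, we find that $N=\|\cdot\|^p$ satisfies
$$\Delta_N(x+\tau h,x)\le C\tau^2\Delta_N(y,x).$$
By (3), $E(x+\tau h,x)\le C\Delta_N(x+\tau h,x)$ and $\Delta_N(y,x)\le C(b^2+E(y,x))$. The last two terms of (13) thus sum to at most $CG\tau(b^2+E(y,x))$. As $G\tau=1/\varepsilon$, this is at most $C\Gamma$. ∎

Comparing with Theorem 8, we see that dropping the Lipschitz condition in $L_p$ leaves the rate unchanged exactly when $p\ge2+1/(q-1)$.

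In finite dimension, the passage from $T^{1/3}$ to $\sqrt T$ appears as a dependence on the dimension. It is already present for norms within a factor $\sqrt2$ of the Euclidean one.

**Theorem 11.** *If $\dim\mathfrak B=d\ge2$ and $T\ge2$, then*
$$V_T(\mathrm{bdd}_{2,M})\le C\min\big\{(dT\log T)^{1/3},\sqrt T\big\},$$
*where $C$ depends only on $M$ and $K_2$. For the norm $\|w\|=\max\{\|w\|_2,\ |w_1|+\max_{i>1}|w_i|\}$, one may take $K_2=1$, and for $M>4$,*
$$V_T(\mathrm{bdd}_{2,M})\ge c\min\big\{(dT)^{1/3},\sqrt T\big\},$$
*where $c$ depends only on $M$.*

*Proof.* The bound $C\sqrt T$ is Theorem 2 with $r=1$. For the other upper bound, we may therefore assume that $d\log T\le\sqrt T$.

The ball has a self-concordant barrier $\Phi_0$ with parameter $O(d)$ [21]. After symmetrizing, we may assume $\Phi_0\ge\Phi_0(0)=0$. Write $\|\cdot\|_x$ for the norm defined by its Hessian at $x$. We use three standard facts [21, 22]:

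- If $\|h\|_x\le1$, then $x+h\in\mathcal W$.
- $\Delta_{\Phi_0}(y,x)\ge a-\log(1+a)$, where $a=\|y-x\|_x$.
- $\Phi_0((1-1/T)u)\le Cd\log T$ for every $u\in\mathcal W$.

Run Algorithm 1 with
$$\kappa=\tfrac32,\quad C_1=1,\quad A=\sqrt{d\log T},\quad\Phi=\mu\Phi_0,\quad\mu=1+\frac2{\lambda A\sqrt{\varepsilon_T}} .$$
We check (10), omitting the index $t$. Here $\Gamma\ge\varepsilon^{-3/2}\|h\|^2$. If $G\le\lambda A/(2\sqrt\varepsilon)$, then $\langle g,h\rangle\le\varepsilon G+G\|h\|^2/\varepsilon$ gives (10).

Otherwise $\varepsilon G\ge1/(\mu-1)$. The first fact and (7) give $\langle g,h\rangle\le\|h\|_x$. By the second fact,
$$\langle g,h\rangle-\Delta_\Phi(y,x)\le\max_{a\ge0}\big(a-\mu(a-\log(1+a))\big)\le\frac1{\mu-1}\le\varepsilon G,$$
since the maximum is attained at $a=1/(\mu-1)$.

Replacing the comparator $u$ by $(1-1/T)u$ costs at most $1$. By Proposition 7 and the third fact, the regret is at most
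$$Cd\log T\,\big(1+T^{1/3}A^{-4/3}\big)+CA^{2/3}T^{1/3}\le C(dT\log T)^{1/3}.$$

For the lower bound, note that $\|w\|_2\le\|w\|\le\sqrt2\|w\|_2$. So $\Psi_2=\|\cdot\|_2^2$ gives $K_2=1$ and $M_0=4$. Put $n=\min\{d-1,\lfloor\sqrt T\rfloor\}$ and $\delta=(nT)^{-1/3}$. Then $n\delta\le1$ and $n\le\delta T$. Take
$$D=1-w_1,\quad z_i=w_{i+1}/\delta,\quad v=(1-\delta,0,\dots,0),\quad u_\theta=(1-\delta,\delta\theta,0,\dots,0).$$
These points lie in $\mathcal W$, and $|z_i|\le D/\delta$ on $\mathcal W$. Moreover, $T\|u_\theta-v\|^2=(nT)^{1/3}=\sqrt{n\delta T}$. Lemma 6 gives the claim. ∎

## 7 Discussion

Theorem 2 is optimal among spaces with given M-cotype and smoothness. Those two parameters do not determine the value of every individual ball. For $p<4/3$, for instance, $L_p$ has value $\Theta(T^{1/3})$ against bounded strongly convex losses, while some $p$-smooth renorming of $\ell_2$ has value $\Theta(T^{1-p/2})$. We do not give a formula for an arbitrary ball.

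Theorem 4 uses copies of $\ell_s^n$. When the best martingale and Rademacher cotypes differ, we do not know which of them governs the worst equivalent norm. We also leave open the critical case $M=2$ of Corollary 9 and the logarithmic factor in Theorem 11.

Algorithm 1 uses one subgradient per round, but it stores all past iterates and must be told $q$. It would be useful to have a version with bounded memory, or one that adapts to changing exponents as in [1, Section 7].

## Appendix

The first lemma supplies the curvature used in Proposition 7. The other two are routine facts about Banach spaces needed for Theorem 4.

**Lemma 12.** *In an active round $t$, all $x,y\in\mathcal W$ with $\delta(x)>0$ satisfy*
$$\sum_{j\le t}\Delta_{P_j+Q_j}(y,x)\ge\frac{\lambda A}s\,\Gamma_{\varepsilon_t}(y,x).$$

*Proof.* Write $b=\delta(y)-\delta(x)$ and fix $j\le t$. By uniform convexity, the divergence of $\Psi_s(\cdot-x_j)$ is at least $\|x-y\|^s/s$.

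The function $k=E(\cdot,x_j)$ is convex and nonnegative. By (3), the divergence of $k^2+\langle J_{x_j},\cdot-x_j\rangle^2$ is at least
$$(k(y)-k(x))^2+\langle J_{x_j},y-x\rangle^2\ge b^2/2 .$$
The last step holds because the two numbers being squared add up to $\|y\|-\|x\|=-b$.

Again by (3), the divergence of $\varphi(\delta(\cdot)/\rho_j)$ equals
$$\Delta_\varphi\Big(\frac{\delta(y)}{\rho_j},\frac{\delta(x)}{\rho_j}\Big)+\frac1{\rho_j}\log_+\!\Big(\frac{\rho_j}{\delta(x)}\Big)\Delta_{\|\cdot\|}(y,x).$$

The scalar function $\chi(a)=a^2/(2\rho_j^2)+\varphi(a/\rho_j)$ is continuously differentiable on $(0,\infty)$. It satisfies $\chi''(a)\ge1/(\rho_ja)$ for $a\ne\rho_j$, by its second term when $a<\rho_j$ and by its first when $a>\rho_j$. Combining the three estimates gives
$$\Delta_{P_j+Q_j}(y,x)\ge\lambda\varepsilon_j\left[\frac{\|x-y\|^s}{s\rho_j^s}+\frac{b^2}{2\rho_j\max\{\delta(x),\delta(y)\}}+\mathbf 1_{\{\delta(x)\le\rho_j/3\}}\frac{\Delta_{\|\cdot\|}(y,x)}{\rho_j}\right].$$
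Since $s\le q$, the numbers $\varepsilon_j/\rho_j^s$, $\varepsilon_j/\rho_j$ and $\rho_j$ are all nonincreasing in $j$. Each right-hand side is therefore at least its value at $j=t$. Sum over $j$, and use $s\ge2$ and $t=A\varepsilon_t^{-\kappa}$. ∎

**Lemma 13.** *Suppose that $\mathfrak B$ contains $\ell_s^n$ uniformly. Let $\|v_0\|=1$ and $Y=\ker J_{v_0}$. There are unit vectors $e_2,e_3,\dots$ in $Y$ that satisfy (5), and uniformly bounded functionals $f_i$ with $f_i(v_0)=0$ and $f_i(e_j)=\mathbf 1_{\{i=j\}}$.*

*Proof.* The common kernel of any $m$ functionals contains $\ell_s^n$ with the same bound on the distortion. To see this, split the basis of a copy of $\ell_s^{n(m+1)}$ into $n$ groups of size $m+1$. The span of each group contains a nonzero vector of the kernel, and these vectors have disjoint supports.

By Mazur's lemma [19], for every finite-dimensional subspace $F$ and every $\eta>0$, there is a closed subspace $F'$ of finite codimension such that $\|x\|\le(1+\eta)\|x+y\|$ for $x\in F$ and $y\in F'$. Use it repeatedly to choose copies of $\ell_s^{2^k}$ in $Y$, for $k\ge0$, with the product of the factors $1+\eta$ at most $2$.

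Let $(e_i)_{2^k<i\le2^{k+1}}$ be the normalized basis of the $k$th copy. Then (5) holds. On the span of all the $e_i$, the projection onto each block has norm at most $4$, so the coordinate functionals are uniformly bounded. Extend them to $Y$ by the Hahn–Banach theorem, and compose with the projection $x\mapsto x-\langle J_{v_0},x\rangle v_0$. ∎

**Lemma 14.** *Let $\mathcal W_0$ be the unit ball of an $r$-smooth norm $\|\cdot\|_0$, and let $\Pi$ be compact, convex and symmetric. Then $\mathcal W_0+\Pi$ is the unit ball of an equivalent $r$-smooth norm $\|\cdot\|_1$.*

*Proof.* The sum is closed, bounded, convex and symmetric, and it contains $\mathcal W_0$. So it is the unit ball of an equivalent norm.

Let $\|x\|_1=1$, and let $J$ be a norming functional of $x$ for this norm. Write $x=x'+z$ with $x'\in\mathcal W_0$ and $z\in\Pi$. Then $J$ attains its maximum over $\mathcal W_0$ at $x'$. Hence $\|x'\|_0=1$, and $\|x'-k\|_0\ge1$ for every $k\in\ker J$. Smoothness gives $\|x'+k\|_0\le1+S\|k\|_0^r$, and therefore
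$$\|x+k\|_1\le1+C\|k\|_1^r\qquad(k\in\ker J).$$

Now let $\|h\|_1\le1/2$, and write $h=\langle J,h\rangle x+k$. Then $k\in\ker J$ and $\|k\|_1\le2\|h\|_1$. By homogeneity,
$$\|x+h\|_1\le1+\langle J,h\rangle+C\|h\|_1^r .$$
Adding the same inequality for $-h$ proves the claim for such $h$. For $\|h\|_1>1/2$, it follows from the triangle inequality. ∎
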